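# A Short Proof for Cascading Bandits under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wang, Dong, Wang, Li and Shao (2021) states that cascading bandits with $L$ items and lists of length $K$ admit an $\epsilon$-differentially private algorithm with regret $\mathcal O((L\log T/\epsilon)^{1+\xi})$ per suboptimal item, for every $\xi>0$. We give a short, self-contained proof that also removes $\xi$ and replaces $L$ by $K$. Our algorithm puts the least sampled of its $K$ chosen items first and learns from that position only. Privacy follows from one product of Laplace densities, and the regret bound from one counting lemma. The same lemma proves the stated regret bound for the original algorithm. A three-item example shows that the original algorithm is not $\epsilon$-differentially private, so some change of algorithm is necessary.

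## 1 Introduction

In a cascading bandit, an agent shows each of $T$ users a list of $K$ out of $L$ items. The user reads down the list and leaves after the first click. The agent wants to learn the most attractive items, while differential privacy (DP) requires that its lists say little about any one user.

Wang et al. (2021, Theorems 1 and 2) state that their algorithm, Cascading-UCB, is $\epsilon$-DP and that, for every $\xi>0$, its regret satisfies

$$
R(T)\le 192\,H B^{1+\xi}+\frac{2\pi^2}{3}L+c_2,
\qquad H=\sum_{e=K+1}^{L}\frac1{\Delta_e},\qquad B=\frac{c_1L\log T}{\epsilon}. \tag{1}
$$

Here $\Delta_e$ is the gap between item $e$ and the $K$-th best item, and $c_1,c_2$ do not depend on the instance.

**Technical difficulty:** The original proof, the only one we know, has four parts. It imports the privacy and accuracy of a tree-based counter. It imports a regret decomposition over pairs of items. It inverts an inequality of the form $n\ge b\log^{1.5}n$ to get a sampling threshold for each pair. It then combines the thresholds through a linear program and a telescoping estimate.

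Cascade feedback also raises a privacy problem of its own. A click determines which items are observed, so the observation counts are sensitive data. Adding noise to the reward sums does not protect them.

**Our contribution:** The first position is observed whatever the user does. If the agent learns only there, its counts are functions of lists it has already published. For the regret, we group rounds by the count of their first item, which leaves only the sum $\sum_n n^{-1/2}$. The proof needs no tree-based counter, composition theorem, pairwise thresholds or linear program. The only inequality it imports is Hoeffding's.

- We give an $\epsilon$-DP algorithm with regret at most $192K(1+1/\epsilon)H\log T+L+3$, which implies (1). The complete proof of this guarantee is in Appendices A–C.
- With the same lemma we prove (1) for Cascading-UCB itself. We also show that its privacy claim is false as stated.
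- Under local differential privacy (LDP), the lemma gives regret $\mathcal O(KH\log T/\epsilon^2)$ for $\epsilon\le1$, with $\delta=0$.

## 2 Related work

**Cascading bandit.** Kveton et al. (2015) introduced the model and proved the non-private bound $12H\log T+\pi^2L/3$, using a peeling argument from matroid bandits (Kveton et al., 2014). Wang et al. (2021) follow that analysis. Our inequality (4) is a form of the upper bound in Theorem 1 of Kveton et al. (2015), and we prove it directly. Summing confidence widths over counter values is a standard device in combinatorial bandits; see Wang and Chen (2017).

**Differential privacy.** Cascading-UCB uses the hybrid counter of Chan et al. (2011). For ordinary bandits, Sajed and Sheffet (2019), Hu et al. (2021) and Azize and Basu (2022) obtain logarithmic regret by replacing such counters with disjoint blocks of geometrically growing length. Our block schedule and index are, up to a constant, those of Anytime-Lazy-UCB (Hu et al., 2021). Chandak et al. (2023) give private algorithms for matroid bandits. In all these models the action determines which arms are observed, which is not so in a cascade.

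**Local differential privacy.** Ren et al. (2020) treat ordinary bandits. The idea of updating only the least sampled chosen arm is due to Chen et al. (2020), and theirs is the algorithm closest to ours. They work with semi-bandit feedback and also sketch a tree-based DP variant. Their bounds for this rule scale with the square of the $\ell_\infty$-Lipschitz constant of the reward, which gives $K^2$ for the cascade reward. We move the least sampled item to the top of the list, where it is always observed, and give a count that loses only a factor of order $K$.

## 3 Problem formulation

### 3.1 Cascading bandit

Let $1\le K<L$. User $t$ has a preference vector $w_t\in\{0,1\}^L$. The agent shows a list $A_t=(a_1^t,\dots,a_K^t)$ of distinct items, and we call $a_1^t$ its *head*. The value $w_t(a_k^t)$ is *observed* if $w_t(a_j^t)=0$ for all $j<k$. The reward is $f(A_t,w_t)$, where

$$f(A,w)=1-\prod_{e\in A}(1-w(e)).$$

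For the regret bounds we make the same assumptions as Wang et al. (2021).

**Assumption 1.** The variables $w_t(e)$ are independent and Bernoulli, with means $\bar w(1)\ge\dots\ge\bar w(L)$.

**Assumption 2.** The gap $\Delta_e=\bar w(K)-\bar w(e)$ is positive for every $e>K$.

The optimal set is $A^*=\{1,\dots,K\}$, and by independence the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\big(f(A^*,\bar w)-f(A_t,\bar w)\big).$$

Each summand lies in $[0,1]$. Logarithms are natural.

### 3.2 (Locally) differential privacy

**Definition 1** (Dwork et al., 2006). An algorithm is *$\epsilon$-DP* if, for every sequence $(w_1,\dots,w_T)$, replacing one vector $w_s$ by any other changes the probability of each event concerning $(A_1,\dots,A_T)$ by a factor of at most $\exp(\epsilon)$.

**Definition 2.** An algorithm is *$\epsilon$-LDP* if it receives only a randomized message from each user and, for every list, replacing the user's vector by any other changes the probability of each set of messages by a factor of at most $\exp(\epsilon)$.

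We write $\mathrm{Lap}(b)$ for a variable with density $\exp(-|x|/b)/(2b)$. Thus $\mathbb P(|\mathrm{Lap}(b)|>bx)=\exp(-x)$ for $x\ge0$.

## 4 Cascading bandit under differential privacy

An *index policy* has, at the start of round $t$, an index $U_t(e)$ and a sample count $N_t(e)$ for each item. It displays $K$ items of largest index. We consider two sampling rules.

- **Head rule.** A displayed item of smallest count is placed first. Only its value is recorded, and its count increases by one.
- **Full rule.** The order is arbitrary. Every observed value is recorded, and the count of each observed item increases by one.

### 4.1 Learning from the first position

Our algorithm uses the head rule and the radius

$$r_t(n)=\sqrt{\frac{1.5\log t}{n}}+\frac{3\log t}{\epsilon n}.$$

It does not need to know $T$. Ties are broken by a fixed order.

> **Algorithm 1: Head-UCB under DP.**
>
> The samples of each item are cut into consecutive blocks of lengths $1,2,4,\dots$. All counts start at $0$. In round $t=1,2,\dots$:
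>
> 1. Set $U_t(e)=\hat w(e)+r_t(n(e))$, or $U_t(e)=+\infty$ if $N_t(e)=0$.
> 2. Display the $K$ items of largest index. Among them, put an item $h$ of smallest count first.
> 3. Add $w_t(h)$ to the current block of $h$, and increase the count of $h$.
> 4. If that block is now complete, release $Y=(\text{sum of the block})+\mathrm{Lap}(1/\epsilon)$ with fresh noise. Set $n(h)$ to the length of the block and $\hat w(h)=Y/n(h)$.

All our regret bounds come from one lemma. Call round $t$ *$\alpha$-good* if every item has $N_t(e)\ge1$ and

$$0\le \min\{1,\,U_t(e)-\bar w(e)\}\le\sqrt{\alpha/N_t(e)}. \tag{2}$$

**Lemma 1 (Counting lemma).** *Fix $\alpha\ge0$ and an index policy, and let $F$ be the expected number of rounds $t\le T$ that are not $\alpha$-good. Then*

$$R(T)\le 4K\alpha H+F\ \text{ under the head rule},\qquad R(T)\le 2\alpha H+F\ \text{ under the full rule}.$$

We can truncate at $1$ in (2) because no gap exceeds $1$. After truncation, the privacy term of the radius obeys the same kind of $n^{-1/2}$ bound as the sampling term, so it needs no separate analysis.

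**Theorem 1.** *Algorithm 1 is $\epsilon$-DP.*

**Theorem 2.** *For all $\epsilon>0$ and $T\ge1$, Algorithm 1 satisfies*

$$R(T)\le \sum_{e=K+1}^L\frac{192K}{\Delta_e}\Big(1+\frac1\epsilon\Big)\log T+L+3.$$

### 4.2 The original algorithm

Cascading-UCB starts with one free sample $w_0(e)$ of each item and follows the full rule. For an item with $N$ samples of mean $\tilde w(e)$, its index is

$$U_t(e)=\tilde w(e)+\frac{Z_{e,N}}N+\sqrt{\frac{1.5\log t}{N}}+\frac{3c_1L\log^{1.5}N\,\log t}{\epsilon N}.$$

(The pseudocode of Wang et al. writes $\log^{1.5}n$. We read $n$ as the item's count, as their proof does.)

Here $Z_{e,1}=0$, and for $N\ge2$ the variable $Z_{e,N}$ is the noise of the item's own hybrid counter, run with budget $\epsilon/L$. By construction (Chan et al., 2011), it is a nonempty sum of $\mathcal O(\log N)$ independent Laplace variables of scale $\mathcal O(L\log N/\epsilon)$. The absolute constant $c_1$ is chosen so that

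$$\mathbb P\big(|Z_{e,N}|>3c_1L\log^{1.5}N\,\log t/\epsilon\big)\le t^{-3}\qquad(t\ge2). \tag{3}$$

Appendix D checks that such a constant exists.

**Theorem 3.** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ such that, for all $\epsilon>0$ and $T\ge1$, Cascading-UCB satisfies*

$$R(T)\le\big(24\log T+C_\eta B^{1+\eta}\big)H+\frac{\pi^2}{2}L.$$

**Corollary 1.** *Fix $\xi>0$ and $\epsilon_0>0$. There is a constant $c_2=c_2(c_1,\xi,\epsilon_0)$ such that both Algorithm 1 and Cascading-UCB satisfy (1) for every instance, every $T\ge1$ and every $\epsilon\le\epsilon_0$.*

The corollary covers every value of $\epsilon$, with $c_2$ independent of $L$, $K$, $\bar w$ and $T$. The original statement does not mention $\epsilon_0$, but no algorithm can do without it. Indeed, for $L=2$, $K=1$ and each $T$, there are two instances such that every algorithm has regret $\Omega(\sqrt T)$ on one of them (Auer et al., 2002). On those instances, the right side of (1) tends to $4\pi^2/3+c_2$ as $\epsilon\to\infty$.

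The regret claim for Cascading-UCB therefore holds. Its privacy claim does not.

**Proposition 1.** *For $L=3$ and $K=2$, Cascading-UCB is not $\epsilon'$-DP for any finite $\epsilon'$, whatever its input parameter $\epsilon$.*

Theorem 1 and Corollary 1 show that Algorithm 1 has both of the claimed properties.

## 5 Cascading bandit under local differential privacy

Under the head rule each user contributes a single bit, which randomized response (Warner, 1965) can protect. Put

$$\kappa=\frac{\exp(\epsilon)+1}{\exp(\epsilon)-1}\le1+\frac2\epsilon.$$

> **Algorithm 2: Head-UCB under LDP.**
>
> Follow the head rule. The user flips the bit $w_t(a_1^t)$ with probability $1/(1+\exp(\epsilon))$ and sends the result $X$. The agent records $\frac12+\kappa(X-\frac12)$ as the sample of the head. An item with $N$ samples has index equal to their mean plus $\kappa\sqrt{1.5\log t/N}$, or $+\infty$ if $N=0$.

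**Theorem 4.** *Algorithm 2 is $\epsilon$-LDP and satisfies $R(T)\le 24K\kappa^2H\log T+L+2$.*

For comparison, Wang et al. (2021) state a bound of order $KH\log(1/\delta)\log T/\epsilon^2$ under the weaker $(\epsilon,\delta)$-LDP. In the local model they also aim to retain all the feedback, which Algorithm 2 does not do.

## 6 Conclusion and future work

Learning from the first position makes the sample counts public, and grouping rounds by those counts bounds the regret. These two steps prove the main theorem of Wang et al. (2021) with $\log T$ in place of $\log^{1+\xi}T$. We have not revisited their lower bounds or their extension to general semi-bandits. Theorem 2 has a term $K/(\epsilon\Delta_e)$ per suboptimal item, whereas their lower bound has the additive form $1/\Delta_e+1/\epsilon$. We do not know whether an equally short argument attains the additive form.

## A Proof of Lemma 1

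Rounds that are not good contribute at most $F$. In a good round, pair the items $e\in A_t\setminus A^*$ one-to-one with the items $e^*\in A^*\setminus A_t$, in any way. Since $e$ was chosen and $e^*$ was not,

$$\bar w(K)\le\bar w(e^*)\le U_t(e^*)\le U_t(e).$$

Also $\bar w(e^*)-\bar w(e)\le1$, so (2) gives

$$\Delta_e\le\bar w(e^*)-\bar w(e)\le\sqrt{\alpha/N_t(e)}.$$

Replace each $e$ by $e^*$, working from the bottom of the list upward. One replacement raises $f(\cdot,\bar w)$ by $\bar w(e^*)-\bar w(e)$ times the product of $1-\bar w$ over the other current items. The items above $e$ are still unchanged, so this product is at most the probability $p_t(e)$, given the past and $A_t$, that $e$ is observed. Hence

$$f(A^*,\bar w)-f(A_t,\bar w)\le\sum_{e\in A_t\setminus A^*}p_t(e)\sqrt{\alpha/N_t(e)}. \tag{4}$$

Let $S_n=\{e>K:\Delta_e\le\sqrt{\alpha/n}\}$. We have shown that, in a good round, every displayed suboptimal item with count at least $n$ lies in $S_n$. Since $\sum_{1\le n\le x}n^{-1/2}\le2\sqrt x$,

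$$\sum_{n\ge1}|S_n|\sqrt{\alpha/n}=\sum_{e>K}\ \sum_{1\le n\le\alpha/\Delta_e^2}\sqrt{\alpha/n}\le2\alpha H. \tag{5}$$

*Head rule.* Consider the good rounds whose head has count $n$. All displayed items then have count at least $n$, so they lie in $A^*\cup S_n$. By (4), each such round costs at most $\min\{K,|S_n|\}\sqrt{\alpha/n}$. An item is the head with count $n$ at most once, so there are at most $K+|S_n|$ such rounds. Since $(K+m)\min\{K,m\}\le2Km$, together they cost at most $2K|S_n|\sqrt{\alpha/n}$. Summing over $n$ with (5) gives $4K\alpha H$.

*Full rule* (used only for Theorem 3). Charge $\sqrt{\alpha/n}$ whenever a suboptimal item with count $n$ is observed in a good round. By (4), the expected total charge bounds the regret of the good rounds. Only items of $S_n$ are charged at count $n$, each at most once. By (5), the total charge is at most $2\alpha H$. ∎

## B Proof of Theorem 1

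Fix $w_1,\dots,w_T$, and let $Y_1,Y_2,\dots$ be the noisy sums in order of release. There are at most $T$ of them. Pad the sequence to length $T$ with independent $\mathrm{Lap}(1/\epsilon)$ variables, regarded as noisy sums of empty blocks.

The data affect the indices, lists and counts only through the released sums. So the values $y_1,\dots,y_{j-1}$ determine, without reference to the data, the item $e_j$ and the set of rounds $I_j$ that form the $j$-th released block. The density of $(Y_1,\dots,Y_T)$ at $y$ is therefore

$$\prod_{j=1}^T\frac\epsilon2\exp\Big(-\epsilon\,\Big|y_j-\sum_{t\in I_j}w_t(e_j)\Big|\Big).$$

For fixed $y$ the sets $I_j$ are disjoint. Replacing one vector $w_s$ thus changes at most one inner sum, by at most $1$, and changes the density by a factor of at most $\exp(\epsilon)$. The lists $(A_1,\dots,A_T)$ are a fixed function of $y$, so integrating over the preimage of any event proves the claim. ∎

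## C Proof of Theorem 2

We use three elementary facts, here and below.

- Whether $e$ is sampled in round $t$ is decided without looking at $w_t(e)$. We may therefore draw each item's successive samples in advance as an i.i.d. sequence, along with all the noise.
- By Hoeffding's inequality (1963), the mean of $n$ i.i.d. variables in an interval of length $\ell$ deviates from its expectation by more than $x$ with probability at most $2\exp(-2nx^2/\ell^2)$.
- For $x,y\ge0$ and $0\le\eta\le1$,

$$\min\{1,x+y\}^2\le2x^2+2\min\{1,y\}^2\le2x^2+2y^{1+\eta}. \tag{6}$$

The infinite indices make each item the head once in the first $L$ rounds. Let $t>L$. For a fixed item and a fixed block of length $n$, the noisy mean misses $\bar w(e)$ by more than $r_t(n)$ with probability at most $2t^{-3}+t^{-3}$, by Hoeffding's inequality and the Laplace tail. There are $L$ items and at most $t$ relevant blocks for each. So, except with probability $3Lt^{-2}$, every item satisfies

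$$0\le U_t(e)-\bar w(e)\le2r_T(n(e)).$$

The completed blocks of $e$ hold $2n(e)-1$ samples and its open block holds fewer than $2n(e)$. Thus $N_t(e)\le4n(e)$, and

$$2r_T(n(e))\le\sqrt{\frac{24\log T}{N_t(e)}}+\frac{24\log T}{\epsilon N_t(e)}.$$

By (6) with $\eta=0$, the round is then $\alpha$-good for $\alpha=48(1+1/\epsilon)\log T$. Hence $F\le L+\sum_{t>L}3Lt^{-2}\le L+3$, and Lemma 1 gives the theorem. ∎

## D Proof of Theorem 3

We first check (3). Let $Z$ be a sum of independent variables $\mathrm{Lap}(b_i)$, and put $\sigma^2=\sum_i b_i^2$. Then

$$\mathbb E\exp\Big(\pm\frac Z{2\sigma}\Big)=\prod_i\Big(1-\frac{b_i^2}{4\sigma^2}\Big)^{-1}\le\frac43,$$

because $\prod_i(1-u_i)\ge1-\sum_i u_i$ for $u_i\in[0,1]$. Hence $\mathbb P(|Z|>12\sigma\log t)\le\frac83t^{-6}\le t^{-3}$ for $t\ge2$. For $Z=Z_{e,N}$ with $N\ge2$ we have $\sigma=\mathcal O(L\log^{1.5}N/\epsilon)$, which gives (3). The case $N=1$ is trivial.

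In round $t\ge2$ all counts are at most $t$. By Hoeffding's inequality, (3) and a union bound, except with probability $3Lt^{-2}$ every item satisfies

$$0\le U_t(e)-\bar w(e)\le\sqrt{\frac{6\log T}N}+\frac{6B\log^{1.5}N}{N},\qquad N=N_t(e).$$

Put $C_\eta=4\sup_{N\ge1}(6\log^{1.5}N)^{1+\eta}N^{-\eta}$, which is finite. By (6), the round is then $\alpha$-good for $\alpha=12\log T+\frac12C_\eta B^{1+\eta}$. Also $F\le1+\sum_{t\ge2}3Lt^{-2}\le\pi^2L/2$. Apply Lemma 1 with the full rule. ∎

## E Proof of Corollary 1

Take $\eta=\min\{1,\xi/2\}$. Since $\log T=\epsilon B/(c_1L)$,

$$\log T\le\frac{\epsilon_0B}{c_1},\qquad K\Big(1+\frac1\epsilon\Big)\log T\le\frac{(1+\epsilon_0)B}{c_1}.$$

So Theorems 2 and 3 both give $R(T)\le C(B+B^{1+\eta})H+2\pi^2L/3$, with $C=C(c_1,\xi,\epsilon_0)$. As $\eta<\xi$, there is $B_0=B_0(c_1,\xi,\epsilon_0)$ such that $C(B+B^{1+\eta})\le192B^{1+\xi}$ whenever $B\ge B_0$. If instead $B<B_0$, then $R(T)\le T\le\exp(\epsilon_0B_0/c_1)$. Take this last number as $c_2$. ∎

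## F Proof of Proposition 1

Let $w_0=(1,1,0)$, so that $A_1$ consists of items $1$ and $2$. Let $b$ be the item in its second position, and consider the event $b\notin A_2$.

If $w_1=(1,1,1)$, only the head is observed. Items $b$ and $3$ keep count $1$, so $U_2(b)=U_2(3)+1$ and $b$ is displayed again. The event has probability zero.

If $w_1=(0,0,0)$, both displayed items are observed. Their indices receive independent noise with positive density on $\mathbb R$. With positive probability $U_2(b)$ is strictly the smallest of the three indices, and the event occurs.

The two inputs differ in one user, so Definition 1 fails for every finite privacy parameter. ∎

## G Proof of Theorem 4

For any user and list, each value of the message has probability $1/(1+\exp(\epsilon))$ or $\exp(\epsilon)/(1+\exp(\epsilon))$. This proves $\epsilon$-LDP.

The recorded samples of $e$ have mean $\bar w(e)$ and lie in an interval of length $\kappa$. As in Appendix C, every item is sampled once in the first $L$ rounds. By Hoeffding's inequality and a union bound over items and counts, a round $t>L$ is $\alpha$-good for $\alpha=6\kappa^2\log T$, except with probability $2Lt^{-2}$. Hence $F\le L+2$, and Lemma 1 with the head rule gives the bound. ∎
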